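\documentclass[aps,pra,reprint]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{prop}{Proposition}
\newcommand{\ket}[1]{\left|#1\right\rangle}
\newcommand{\bra}[1]{\left\langle#1\right|}
\newcommand{\ve}[1]{\mathbf{#1}}
\newcommand{\Rate}{\mathit{Rate}}
\newcommand{\Perf}{\mathit{Perf}}

\begin{document}

\title{A short proof of the enhancement theorem for luck-favoring learning agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dunjko, Taylor and Briegel showed that a reinforcement learning agent which profits from early luck is outperformed by an agent with quantum access to the same deterministic, strictly epochal environment. Their proof compares the success probabilities of a quantum and a classical search. In this work we give a short, self-contained proof which contains no probability estimate. The enhanced agent adopts a luckiest history available to the classical agent, after which it is irrelevant how the classical agent actually fares. The conclusion then holds with certainty, and without assuming that the classical agent is ignorant of the task. The proof also shows that quantum access is needed only to keep the untested period short.
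\end{abstract}
\maketitle

\textit{Introduction.--}
In reinforcement learning, an agent improves its behavior by acting on an environment and observing which actions are rewarded \cite{SB}. When rewards are rare, most of its effort goes into finding the first one, and it is natural to ask whether quantum information processing can help.

Dunjko, Taylor and Briegel \cite{DTB} answered this question for \emph{luck-favoring} settings, in which a better past never leads to a worse expected future. Their main theorem states that if such an environment is deterministic and strictly epochal, then the classical agent $A$ can be turned into a quantum agent $A^q$ which outperforms it. The approach has since been extended to changing oracles \cite{HDW} and demonstrated with photons \cite{Saggio}. For a restricted class of learning rules, Hamann and W\"olk \cite{HW} have bounded the learning time of a different, hybrid agent.

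The accounts of the theorem known to us \cite{DTB,DTB15,DTB17} all argue by a race. The quantum agent repeats Grover's search \cite{Grover} until failure is unlikely, and post-selects a simulation of $A$ on winning every epoch. A separate estimate shows that the real $A$, if it has no prior knowledge, is unlikely to have won at all in that time. The number of repetitions is then chosen to make both exceptional events rare.

In this work we observe that no race is needed, since a history of maximal rate is at least as lucky as any history of $A$. We retain from \cite{DTB} the plan of exploring first and then handing control to a copy of $A$, as well as the idea of repeating a winning epoch. The classical lower bound, the repeated searches, the post-selection and both exceptional events are dispensed with. Where a fast search is required we use a known exact one \cite{BHMT,GTP}, which we verify in a few lines. No outside result is used in the proof.

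\textit{Framework.--}
We work in the model of \cite{DTB}, where interaction steps are counted and internal computation is free. The sets of actions and percepts are finite, and the action set $\mathcal{A}$ has at least two elements. A step consists of an action and the percept which answers it, and a \emph{history} is a sequence of steps. A classical agent $A$ assigns to each history a distribution for the next action. The agent $A(h)$ responds to a history $h'$ as $A$ responds to the concatenation of $h$ and $h'$. Thus anyone who knows $A$ and $h$ can act as $A(h)$. Environments $E$ and $E(h)$ are described in the same way, and $A\leftrightarrow_T E$ is the distribution of the history after $T$ steps.

Fix an epoch length $M$ and a number of epochs $K$, and put $N=|\mathcal{A}|^M$ and $t=KM$. We call $E$ \emph{deterministic and strictly epochal for $K$ epochs} if the following holds up to step $t$. In each epoch, the action sequence $\ve{a}\in\mathcal{A}^M$ produces a fixed $M$-step history $e(\ve{a})$, whose only reward is a bit $\Lambda(\ve{a})$ in the last percept. The environment is then re-set, and remembers nothing but the time. We say that $\ve{a}$ \emph{wins} if $\Lambda(\ve{a})=1$. After step $t$ the rules may change arbitrarily. Because of the re-set, the environment $E_+$ which the agent then faces does not depend on what was played.

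The oracular variant $E^q$ is that of \cite{DTB}. It behaves as $E$, except that the agent may spend any of the first $K$ epochs on one call to the unitary
\begin{equation}
O\ket{\ve{a}}=(-1)^{\Lambda(\ve{a})}\ket{\ve{a}},
\end{equation}
which is followed by the usual re-set. This map arises from a reversible version of $E$ by computing the reward, applying a sign and uncomputing. It tells a classical agent nothing.

Performance is judged by a \emph{tester} which is idle for $t$ steps and records the following $T$ steps in the classical basis. The period $T$ is arbitrary. A figure of merit $\Rate$ is a real function of histories, extended to distributions by averaging, and $\Perf(B)$ denotes the average rate of the tester's record for an agent $B$. We call $\Rate$ \emph{monotone} if it depends only on the sequence of rewards and, at equal length, a history with more rewards never has a lower rate.

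\textit{An approach through the luckiest history.--}
Let $P(h)$ be the probability of $h$ under $A\leftrightarrow_t E$. We call $h$ \emph{possible} if $P(h)>0$, and write $H$ for the finite set of possible histories. The value of $h\in H$ is the performance which follows it,
\begin{equation}
V(h)=\Rate\big(A(h)\leftrightarrow_T E_+\big).
\end{equation}
The pair $(A,E)$ is \emph{luck-favoring}, for the periods $t$ and $T$, if for all $g,h\in H$
\begin{equation}
\Rate(g)\geq\Rate(h)\ \Longrightarrow\ V(g)\geq V(h).
\label{luck}
\end{equation}

The theorem is stated twice in \cite{DTB}. In the main text the environment is epochal at all times, and its rewards are arbitrary. In the appendix there is a unique winning sequence, but the environment need only be epochal for $O(N)$ steps. These versions are covered by cases (a) and (b) below, where $e(\ve{w})^K$ denotes $K$ consecutive copies of $e(\ve{w})$.

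\vspace{0.3cm}
\noindent\textbf{Theorem 1} {\itshape
Let $E$ be deterministic and strictly epochal for $K$ epochs, let $\Rate$ be monotone, and let $(A,E)$ be luck-favoring for the periods $t=KM$ and $T$. Suppose that either
\begin{itemize}
\item[\textup{(a)}] $K\geq N$; or
\item[\textup{(b)}] $K\geq\sqrt{N}+2$, exactly one sequence $\ve{w}$ wins, and the history $e(\ve{w})^K$ is possible.
\end{itemize}
In each case there is an agent $A^q$, constructed from $A$, $\Rate$, $M$ and $K$ alone, whose interaction with $E^q$ satisfies
\begin{equation}
\Perf(A^q)=\max_{h\in H}V(h)\ \geq\ \Perf(A).
\label{main}
\end{equation}
The inequality is strict unless $V$ is constant on $H$.
}
\vspace{0.3cm}

\noindent\textit{Proof.}
Call $g\in H$ \emph{luckiest} if it maximizes $\Rate$ over $H$.

Step 1: It suffices for $A^q$ to know a luckiest history $g$ after $K$ epochs. From then on it acts as $A(g)$. It faces $E_+$, so $\Perf(A^q)=V(g)$, and by (\ref{luck}) this is the maximum of $V$ on $H$. On the other hand,
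\[
\Perf(A)=\sum_{h\in H}P(h)V(h)
\]
is an average of $V$ with positive weights. This gives (\ref{main}), with equality only if $V$ is constant.

Step 2: In case (a), $A^q$ plays each of the $N$ sequences once, and fills any remaining epochs arbitrarily. It now knows the map $e$, which together with $A$ determines $H$. It picks a luckiest element.

Step 3: In case (b), $g=e(\ve{w})^K$ is luckiest, as every other possible history has fewer rewards. So $A^q$ only has to identify $\ve{w}$ within $K-1$ epochs, and play it in the last epoch to observe $e(\ve{w})$.

It first plays a fixed sequence $\ve{b}$. If $\ve{b}$ wins, it keeps playing $\ve{b}$. Otherwise, let $j=K-2$ and $\theta=\pi/(4j+2)$. Since $\sin\theta<1/j\leq1/\sqrt{N}$, it can prepare the unit vector
\[
\ket{u}=\sin\theta\sum_{\ve{a}\neq\ve{b}}\ket{\ve{a}}
+\sqrt{1-(N-1)\sin^2\theta}\,\ket{\ve{b}}.
\]
As $\ve{w}\neq\ve{b}$, we have $\ket{u}=\sin\theta\ket{\ve{w}}+\cos\theta\ket{v}$ for a unit vector $\ket{v}$ orthogonal to $\ket{\ve{w}}$. On the states $\sin\varphi\ket{\ve{w}}+\cos\varphi\ket{v}$, the oracle $O$ acts as $\varphi\mapsto-\varphi$, and the agent's own reflection $R=2\ket{u}\!\bra{u}-I$ acts as $\varphi\mapsto2\theta-\varphi$. Hence $RO$ adds $2\theta$ to the angle, and
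\begin{equation}
(RO)^j\ket{u}=\sin(L\theta)\ket{\ve{w}}+\cos(L\theta)\ket{v},
\label{rotation}
\end{equation}
where $L=2j+1$. Since $L\theta=\pi/2$, this state is $\ket{\ve{w}}$. A measurement reveals $\ve{w}$, after $1+j=K-1$ epochs in all. \qed

\vspace{0.3cm}
The search in Step 3 is not new. The iteration is Grover's \cite{Grover}, and its trigonometric analysis goes back to \cite{BBHT}. Lowering the angle to $\pi/(4j+2)$ is due to Brassard, H{\o}yer, Mosca and Tapp \cite[Sec.~2.1]{BHMT}. Gu\c{t}oiu, T\u{a}n\u{a}sescu and Popescu \cite{GTP} showed that a known non-solution allows an exact search with an unmodified oracle.

\textit{Scope and limits of the result.--}
How does Theorem 1 compare with the original? Regarding time, the construction in \cite{DTB} leaves $K=1+k\sqrt{N}$ epochs untested, with $k=M$ as the suggested choice, and fails with a probability exponentially small in $k$. Case (b) applies to these periods for every $k\geq2$, and never fails. It needs only $M(\lceil\sqrt{N}\rceil+2)=o(N)$ steps, well within the period granted there.

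Regarding hypotheses, the possibility of $e(\ve{w})^K$ in (b) is the technical assumption used in \cite{DTB}. It is phrased there for a single epoch, but the training loop waits for all $K$ copies, and can halt only if $e(\ve{w})^K$ is possible. Case (a) needs no assumption of this kind. Neither case restricts what $A$ knows about the task. If $A$ is supplied only as a resettable black box, the same training loop prepares $A(g)$ in case (b).

Condition (\ref{luck}) is the formal definition from the appendix of \cite{DTB}. The main text there has a strict inequality in the premise, and this variant also suffices. If $E$ repeats the same epoch at all times, then in Step 2 the agent can compute $V$ and use it to break ties between luckiest histories. In Step 3 there are no ties as soon as $\Rate$ increases strictly with the number of rewards.

Regarding the conclusion, ``outperforms'' cannot mean a strict inequality for every $A$: an agent which always plays a winning sequence in an unchanging environment cannot be beaten. The original proof gives $V(g)\geq V(h)$, outside its exceptional events, where $h$ is the history realized by $A$. We obtain this for every possible $h$. Whenever the original comparison is strict, $V$ is not constant, and so (\ref{main}) is strict too.

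Finally, Step 2 makes no call to the oracle. An improvement after an unrestricted untested period is therefore available to a classical agent as well. The quantum gain is the reduction of that period from $N$ epochs to about $\sqrt{N}$ (see the Appendix for the corresponding classical bound).

\textit{Conclusions.--}
We have derived the enhancement theorem for luck-favoring settings from the fact that a maximum is at least an average. What remains is to exhibit one luckiest history, by enumeration in general and by an exact rotation when time is short. The resulting agent attains, with certainty, the best performance that any run of luck could have given the classical one.

\begin{thebibliography}{99}

\bibitem{SB} R. S. Sutton and A. G. Barto, \textit{Reinforcement Learning: An Introduction} (MIT Press, Cambridge, MA, 1998).

\bibitem{DTB} V. Dunjko, J. M. Taylor, and H. J. Briegel, Quantum-enhanced machine learning, Phys. Rev. Lett. \textbf{117}, 130501 (2016); arXiv:1610.08251.

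\bibitem{HDW} A. Hamann, V. Dunjko, and S. W\"olk, Quantum-accessible reinforcement learning beyond strictly epochal environments, arXiv:2008.01481 (2020).

\bibitem{Saggio} V. Saggio \textit{et al.}, Experimental quantum speed-up in reinforcement learning agents, Nature \textbf{591}, 229 (2021); arXiv:2103.06294.

\bibitem{HW} A. Hamann and S. W\"olk, Performance analysis of a hybrid agent for quantum-accessible reinforcement learning, arXiv:2107.14001 (2021).

\bibitem{DTB15} V. Dunjko, J. M. Taylor, and H. J. Briegel, Framework for learning agents in quantum environments, arXiv:1507.08482 (2015).

\bibitem{DTB17} V. Dunjko, J. M. Taylor, and H. J. Briegel, Advances in quantum reinforcement learning, in \textit{Proc. IEEE SMC} (2017), pp. 282--287; arXiv:1811.08676.

\bibitem{Grover} L. K. Grover, A fast quantum mechanical algorithm for database search, in \textit{Proc. 28th ACM STOC} (1996), pp. 212--219.

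\bibitem{BHMT} G. Brassard, P. H{\o}yer, M. Mosca, and A. Tapp, Quantum amplitude amplification and estimation, Contemp. Math. \textbf{305}, 53 (2002); arXiv:quant-ph/0005055.

\bibitem{GTP} R. A. Gu\c{t}oiu, A. T\u{a}n\u{a}sescu, and P. G. Popescu, Simple exact quantum search, Quantum Inf. Process. \textbf{23}, 356 (2024).

\bibitem{BBHT} M. Boyer, G. Brassard, P. H{\o}yer, and A. Tapp, Tight bounds on quantum searching, Fortschr. Phys. \textbf{46}, 493 (1998); arXiv:quant-ph/9605034.

\bibitem{OW} K. Okamoto and O. Watanabe, Deterministic application of Grover's quantum search algorithm, in \textit{Computing and Combinatorics} (Springer, Berlin, 2001).

\end{thebibliography}

\onecolumngrid

\section*{Appendix}
The proof of Theorem 1 is complete as given, and uses nothing from this Appendix. In Section \ref{size} we recover the quantitative remarks which accompany the theorem in \cite{DTB}. In Section \ref{general} we shorten the untested period when the number of winning sequences is unknown.

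\section{The size of the improvement}
\label{size}

To quantify the improvement, one must exclude classical agents which already know the task. Suppose, then, that the unique winning sequence $\ve{w}$ is uniformly random, and that neither $A$ nor the percepts, apart from the reward bit, depend on $\ve{w}$. Suppose also that the rules stay fixed for $n$ epochs. The standard bound for classical search then reads
\begin{equation}
\Pr[\,A\text{ is rewarded within }n\text{ epochs}\,]\leq n/N.
\label{blind}
\end{equation}
To see this, fix the random choices of $A$ and run it with all reward bits set to zero. It plays at most $n$ different sequences. Unless $\ve{w}$ is one of them, the true run is identical to this one and contains no reward.

Three consequences follow.
\begin{enumerate}
\item The history of $A$ has strictly fewer rewards than $e(\ve{w})^K$ except with probability at most $1/N=|\mathcal{A}|^{-M}$. Indeed, to draw level $A$ must win its very first epoch.
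\item The agent $A$ needs $\Omega(N)$ epochs to see a reward with constant probability, whereas $A^q$ is sure to see one within $K=\lceil\sqrt{N}\rceil+2$ epochs. This is the quadratic improvement.
\item Suppose that $A$, once it has seen a winning sequence, replays it with probability $\epsilon$ in each epoch. With $K$ as in the previous item, let $K<n=O(\sqrt{N})$. In each of the epochs $K+1,\ldots,n$, the agent $A^q$ is rewarded with probability at least $\epsilon$, and $A$ with probability $O(|\mathcal{A}|^{-M/2})$. This is the exponential improvement over a limited period.
\end{enumerate}

\section{Generalization to several winning sequences}
\label{general}

Case (a) allows any set of winning sequences, at the price of $N$ untested epochs. This can be reduced to $O(\sqrt{N})$ if a small failure probability is accepted. We use a geometric schedule of searches, an idea from \cite{BBHT}; for deterministic schedules see also \cite{OW}.

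\begin{prop}
Let $E$, $A$ and $\Rate$ be as in the first sentence of Theorem 1, and let $K\geq4k\sqrt{N}$ for an integer $k\geq1$. Suppose that some sequence wins, and that $e(\ve{w})^K$ is possible for every winning $\ve{w}$. Then there is an agent, constructed from $A$, $M$, $K$ and $k$ alone, which with probability at least $1-2^{-k}$ acts after step $t$ as $A(g)$ for a history $g\in H$ with $V(g)=\max_{h\in H}V(h)$.
\end{prop}

\begin{proof}
By monotonicity, $e(\ve{w})^K$ is luckiest for every winning $\ve{w}$. As in Step 1, it therefore suffices to play one winning sequence within $K$ epochs.

Let $\sin^2\theta$ be the fraction of winning sequences, so that $1/\sqrt{N}\leq\theta\leq\pi/2$. Let $\ket{u}$ be the uniform superposition of all sequences, and $R=2\ket{u}\!\bra{u}-I$. For odd $L=2j+1$, a \emph{trial} consists of measuring $(RO)^j\ket{u}$ and playing the outcome. It takes $j+1\leq L$ epochs and wins with probability $\sin^2(L\theta)$. This is clear if all sequences win. Otherwise it follows from the derivation of (\ref{rotation}), with $\ket{\ve{w}}$ and $\ket{v}$ replaced by the uniform superpositions of the winning and of the losing sequences.

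A \emph{sweep} runs one trial for each $L=1,3,9,\ldots$ below $\frac{3\pi}{4}\sqrt{N}$, and takes fewer than $\frac32\cdot\frac{3\pi}{4}\sqrt{N}<4\sqrt{N}$ epochs. Let $L$ be the least power of three with $L\theta\geq\pi/4$. Then $L\theta<3\pi/4$, by minimality if $L>1$ and because $\theta\leq\pi/2$ if $L=1$. Hence this $L$ occurs in the sweep, and its trial wins with probability at least $1/2$. The agent runs $k$ independent sweeps and fills the remaining epochs arbitrarily. All sweeps fail with probability at most $2^{-k}$.
\end{proof}

\end{document}
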